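\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Jac}{Jac}

\title{Trivializing flows in large volume:\\ locality and neural ODE samplers of polynomial size}
\author{Claude}
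\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalizing flows sample a Gibbs measure on a lattice by pushing independent uniform spins through an invertible map with known Jacobian. A central question for this method is how the size of an accurate flow grows with the number $N$ of spins. The canonical candidate is L\"uscher's trivializing flow, whose vector field comes from a Poisson equation in all $N$ spins. L\"uscher expanded this field in local terms and left open whether the radius of convergence stays positive as $N\to\infty$.

We prove that it does, for every polynomial action of finite range with spins in a sphere or a compact connected matrix group. We also determine how far this regularity extends. The flow is analytic and exponentially local, uniformly in the volume and the boundary conditions, if and only if the measures along its path satisfy a uniform logarithmic Sobolev inequality. Throughout this regime, a deterministic algorithm constructs in time polynomial in $N/\varepsilon$ an equivariant neural ODE whose Runge--Kutta discretization has log-density within $\varepsilon$ of the target at every configuration.
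\end{abstract}

\noindent\textbf{Key words.} Normalizing flows $\bullet$ trivializing maps $\bullet$ Gibbs measures $\bullet$ logarithmic Sobolev inequality.

\smallskip
\noindent\textbf{AMS subject classifications.} 68T07, 82B20, 60K35, 65L06.

\section{Introduction}

A flow-based sampler is a generative model for a probability measure $Z^{-1}e^{-S}$ whose action $S$ is known and whose normalization $Z$ is not \cite{albergo,noe}. It returns independent configurations together with their likelihood, so its error can be corrected by reweighting or by a Metropolis step. Neural ODEs \cite{chen} are a common architecture for lattice models, because symmetries of $S$ are easy to impose on a vector field \cite{bacchio,gerdes}.

The difficulty is the volume. With $N$ spins, a fixed error per spin typically makes the effective sample size exponentially small in $N$. The model therefore has to become more accurate as the lattice grows. Experiments have found steeply increasing training costs \cite{deldebbio}, and the scaling of the method has been studied mainly by empirical means \cite{abbott}. General approximation theorems for neural ODEs, such as those in \cite{marzouk}, give network sizes that are exponential in the dimension and do not decide the question.

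L\"uscher \cite{luscher} proposed a canonical flow for lattice gauge theories. It follows the path $\mu_t\propto e^{-tS}$ and, as in Moser's theorem \cite{moser}, is obtained from a Poisson equation. The solution has a power series in $t$ whose $k$-th coefficient has range $O(k)$. This series motivates the equivariant architecture of \cite{bacchio}. L\"uscher proved convergence on a disc that shrinks to a point as $N\to\infty$. He considered a radius independent of the volume plausible and left its proof open \cite[Sec.~4]{luscher}.

We prove that such a radius exists (Theorem~\ref{thm:radius}). We then show that the flow remains analytic and local on all of $[0,1]$, uniformly over volumes and boundary conditions, exactly when the measures $\mu_t$ satisfy a uniform logarithmic Sobolev inequality (Theorem~\ref{thm:equiv}). This is the analytic form of the Dobrushin--Shlosman strong mixing condition \cite{sz}. Under this condition we insert explicit damping factors into the first $k$ orders of the series and integrate with a Runge--Kutta method of order $r$ and step size $h$. The density $q$ of the resulting sampler satisfies
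\[
 \|\log(q/\mu_1)\|_\infty\le CN\,(e^{-ck}+h^r),
\]
and its vector field is a network with at most $NC^{k+1}$ weights. The constants do not depend on $N$. Taking $k$ of order $\log(N/\varepsilon)$ gives a sampler of polynomial size, whose weights are computed in polynomial time (Theorem~\ref{thm:sampler}).

Several earlier results give bounds that are uniform in the dimension. Lipschitz transport maps have been built from heat flows \cite{kim,fathi} and renormalization group flows \cite{shenfeld}. These works do not bound the size of a network. For diffusion models, approximation of the score in graphical models is studied in \cite{mei,gottwald}. Close to a product measure, perturbation theory for stochastic spin dynamics is classical \cite{holley}.

The closest analytic result is due to Stroock and Zegarli\'nski \cite{sz}. They show that a uniform logarithmic Sobolev inequality implies exponential relaxation of local observables in the supremum norm. Estimates of this type give locality for real $t$. Locality alone does not give polynomial size, since a general function on a ball of radius $\log N$ in $\Z^D$ requires at least $\exp(c\log^DN)$ parameters. Our main step is to prove relaxation for \emph{complex} $t$, where the semigroup no longer preserves positivity. We use a hierarchy of inequalities for marginals, a method developed for propagation of chaos by Lacker \cite{lacker}, in $L^2$ by Hess-Childs and Rowan \cite{hess}, and in connection with first-passage percolation by Lacker, Yeung and Zhou \cite{lyz}. We add the observation that dissipation deletes a whole box from the index set at a rate independent of the size of the box. This makes the hierarchy stable without a smallness assumption on the coupling. The passage from analyticity to an algorithm follows Barvinok \cite{barvinok} and Patel and Regts \cite{patel}, who treat partition functions.

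Section~\ref{sec:exist} introduces the models and solves the Poisson equation at complex coupling. Section~\ref{sec:node} turns the solution into a network and estimates the error of time integration. Section~\ref{sec:main} combines these results into the three main theorems.

\section{Existence of trivializing flows in large volume}\label{sec:exist}

\subsection{Lattice Models}

We fix a spin space $M$, a lattice dimension $D$ and an integer $K\ge1$.

\begin{assumptions}
A \emph{system} consists of a set $I$ of $N$ sites and an action $S$ on $\Omega=M^I$, subject to the following conditions.
\begin{itemize}
\item[A1)] $M\subset\R^n$ is a compact connected smooth manifold of positive dimension, without boundary and with the induced metric. There are finitely many skew-symmetric matrices $A_a$ such that the fields $X_a(y)=A_ay$ are tangent to $M$ and the Laplace--Beltrami operator equals $\sum_aX_a^2$.
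\item[A2)] Each site has a position in a discrete torus $\prod_{l=1}^D\Z/L_l\Z$, and at most $K$ sites share a position. We write $\dist(i,j)$ for the $\ell^\infty$ distance between positions.
\item[A3)] $S=\sum_{f\in\mathcal F}f$. Each term $f$ is a real polynomial of degree at most $K$, satisfies $|f|\le K$ on $\Omega$, and depends only on the spins in a nonempty set $I_f$ of diameter at most $K$. Each site lies in at most $K$ of the sets $I_f$.
\end{itemize}
\end{assumptions}

Spheres satisfy A1) with the elementary rotations. Compact connected groups of unitary matrices satisfy it with left multiplication by an orthonormal basis of the Lie algebra. Examples are the XY and Heisenberg models and lattice gauge theories with the Wilson action, whose sites are the links. Translation invariance is not required.

Let $\mu_0$ be the normalized volume on $\Omega$. We identify measures with their densities relative to $\mu_0$ and put $\mu_t=Z_t^{-1}e^{-tS}$. The field $X_a$ acting on the spin $x_i$ is denoted by $X_{i,a}$. By A1), $\nabla v=\sum_{i,a}(X_{i,a}v)X_{i,a}$. The fields $X_{i,a}$ do not increase the degree of a polynomial. Along their flow lines, a polynomial $v$ of degree $d$ is a bounded exponential sum with frequencies at most $d\|A_a\|$. Bernstein's inequality thus gives
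\begin{equation}\label{eq:bernstein}
 \|X_{i,a}v\|_\infty\le d\,\|A_a\|\,\|v\|_\infty .
\end{equation}
Set $V_i=\{j:\dist(i,j)\le K\}$. The gradient $\nabla_iS$ depends only on the spins in $V_i$. There is $K_1=K_1(M,D,K)$ with $|V_i|\le K_1$ and $|\nabla_iS|\le K_1$.

A \emph{pinning} of a system fixes the spins in a proper subset of $I$ at arbitrary values. After constant terms are dropped, it is again a system with the same $M,D,K$. Its Gibbs measures are the conditional measures of the original ones.

\begin{definition}
A system is \emph{$\alpha$-mixing at $\tau$} if the measure $\mu_\tau$ of the system, and that of each of its pinnings, satisfies
\begin{equation}\label{eq:lsi}
 \Ent_{\mu_\tau}(v^2)\le\frac2\alpha\int|\nabla v|^2\dd\mu_\tau\qquad\text{for all smooth }v.
\end{equation}
Here $\Ent_\mu(g)=\int g\log g\dd\mu-\int g\dd\mu\,\log\int g\dd\mu$.
\end{definition}

We use four standard facts \cite{bgl,gross,rothaus}. The volume of a compact connected manifold satisfies \eqref{eq:lsi} for some $\alpha>0$. The inequality passes to products with the same constant. It passes to images under $L$-Lipschitz maps with constant $\alpha/L^2$. It implies the Poincar\'e inequality $\operatorname{Var}(v)\le\alpha^{-1}\int|\nabla v|^2$. In particular, every system is $\alpha$-mixing at $0$, with $\alpha$ depending only on $M$.

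Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $M,D,K$ and $\alpha$.

\subsection{Liouville's Formula and L\"uscher's Equation}

Let $L_t=-\Delta+t\nabla S\cdot\nabla$. For real $t$ and a term $f$, elliptic theory gives a unique smooth solution of
\begin{equation}\label{eq:poisson}
 L_tu_t^f=f-\int f\dd\mu_t,\qquad\int u_t^f\dd\mu_0=0,
\end{equation}
and it depends smoothly on $t$. Put $u_t=\sum_fu_t^f$. L\"uscher's flow is generated by $-\nabla u_t$.

\begin{lemma}[Log-Density along an Approximate Flow]\label{lem:liouville}
Let $U_t(x)$ be smooth, and let $\Phi_{t,h}$ be the flow of $-\nabla U$ from time $t$ to time $t+h$. Then
\[
 tS(x)-(t+h)S(\Phi_{t,h}x)+\log\Jac\Phi_{t,h}(x)
 =\log\frac{Z_{t+h}}{Z_t}+\int_t^{t+h}\big[L_s(U_s-u_s)\big](\Phi_{t,s-t}x)\dd s .
\]
\end{lemma}

\begin{proof}
Both sides vanish at $h=0$. By Liouville's formula, the $h$-derivative of the left side is
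\[
 -S+s\nabla S\cdot\nabla U_s-\Delta U_s=L_sU_s-S,
\]
evaluated at $s=t+h$ and $\Phi_{t,h}x$. Finally, $L_su_s-S=-\int S\dd\mu_s=\partial_s\log Z_s$.
\end{proof}

For $U=u$, the lemma says that $\Phi_{0,t}$ transports $\mu_0$ to $\mu_t$.

\subsection{A Hierarchy for Marginal Densities}

Fix $\tau\in[0,1]$ and $t\in\mathbb C$. Let $\nu_s$ be a positive probability density and $\sigma_s$ a complex density, both smooth, that evolve in an auxiliary time $s$ by
\begin{equation}\label{eq:fp}
 \partial_s\nu=\Div(\nabla\nu+\tau\nu\nabla S),\qquad
 \partial_s\sigma=\Div(\nabla\sigma+t\sigma\nabla S).
\end{equation}
For $Y\subset I$, let $\nu_Y,\sigma_Y$ be their marginals on $M^Y$, and let $\E_Y$ be the conditional expectation under $\nu_s$ given $x_Y$. We set
\[
 g_Y=\frac{\sigma_Y}{\nu_Y}=\E_Y\Big[\frac\sigma\nu\Big],\qquad
 \varphi(Y)=\int|g_Y|^p\dd\nu,\qquad
 \cD_i(Y)=\int G''(g_Y)[\nabla_ig_Y,\nabla_ig_Y]\dd\nu .
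\]
Here $G''$ is the Hessian of $G(z)=|z|^p$ on $\mathbb C=\R^2$, summed over an orthonormal basis of the tangent space at $x_i$. With $\Lambda=12K_1^2$, define the growth operator on set functions by
\[
 \cG w(Y)=\Lambda\sum_{i\in Y}\big(w(Y\cup V_i)-w(Y)\big).
\]

\begin{lemma}[Hierarchy]\label{lem:hierarchy}
Suppose that either
\begin{itemize}
\item[(i)] $t=\tau$, $\sigma>0$ and $1<p\le3$, or
\item[(ii)] $p\in\{2,4\}$.
\end{itemize}
Then
\begin{equation}\label{eq:hierarchy}
 \partial_s\varphi(Y)\le-\frac12\sum_{i\in Y}\cD_i(Y)+\cG\varphi(Y)+\Lambda|t-\tau|^2\sum_{i\in Y}\varphi(Y\cup V_i).
\end{equation}
\end{lemma}

\begin{proof}
For $i\in Y$ write $g'=g_{Y\cup V_i}$ and
\[
 F_i=\nabla_i\nu_Y+\tau\nu_Y\E_Y[\nabla_iS],\qquad
 e_i=\E_Y\big[\big(\tau(g'-g_Y)+(t-\tau)g'\big)\nabla_iS\big].
\]
Integrate \eqref{eq:fp} over the spins outside $Y$. Since $\nabla_iS$ depends only on $x_{V_i}$, we obtain
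\[
 \partial_s\nu_Y=\sum_{i\in Y}\Div_iF_i,\qquad
 \partial_s\sigma_Y=\sum_{i\in Y}\Div_i\big(g_YF_i+\nu_Y(\nabla_ig_Y+e_i)\big).
\]
In the derivative of $\int G(g_Y)\dd\nu_Y$, the terms with $F_i$ combine to $\Div_i(G(g_Y)F_i)$ and integrate to zero. Integration by parts and $G''\ge0$ give
\begin{equation}\label{eq:identity}
\begin{split}
 \partial_s\varphi(Y)&=-\sum_{i\in Y}\int G''(g_Y)[\nabla_ig_Y,\nabla_ig_Y+e_i]\dd\nu\\
 &\le-\frac12\sum_{i\in Y}\cD_i(Y)+\frac{p(p-1)}2\sum_{i\in Y}\int|g_Y|^{p-2}|e_i|^2\dd\nu .
\end{split}
\end{equation}

In case (i), let $\zeta=g'/g_Y$. Then $\E_Y\zeta=1$ and $|e_i|\le K_1g_Y\E_Y|\zeta-1|$. The bound $\zeta^{p-1}\ge1+(p-1)\log\zeta$ and Pinsker's inequality yield
\[
 \E_Y\zeta^p-1\ge(p-1)\E_Y[\zeta\log\zeta]\ge\tfrac{p-1}2\big(\E_Y|\zeta-1|\big)^2 .
\]
The contribution of $e_i$ to \eqref{eq:identity} is therefore at most $3K_1^2(\varphi(Y\cup V_i)-\varphi(Y))$.

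In case (ii), we have $p(p-1)/2\le6$ and
\[
 |e_i|^2\le2K_1^2\big(\E_Y|g'|^2-|g_Y|^2\big)+2K_1^2|t-\tau|^2\,\E_Y|g'|^2 .
\]
Jensen's inequality gives $|g_Y|^{p-2}\E_Y|g'|^2\le\E_Y|g'|^p$, and \eqref{eq:hierarchy} follows.
\end{proof}

We next express the dissipation through a second operator on set functions. For an integer $R\ge1$, take a box in the torus with side lengths $\min\{R,L_l\}$, and let $1/\omega$ be its number of points. Translate the box by every element of the torus. Let $B$ run through the corresponding sets of sites, counted with multiplicity. Then
\begin{equation}\label{eq:boxes}
 \sum_{B\ni j}\omega=1,\qquad\sum_{B\ni j,\ B\not\ni i}\omega\le\frac{D\dist(i,j)}R .
\end{equation}
With $\lambda=\alpha/6$, define the deletion operator
\[
 \cK w(Y)=\lambda\omega\sum_B\big(w(Y\setminus B)-w(Y)\big).
\]
The rate $\lambda$ does not depend on $R$.

\begin{lemma}[Dissipation Deletes Boxes]\label{lem:delete}
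Suppose that the system is $\alpha$-mixing at $\tau$ and that $\nu=\mu_\tau$. If $p=2$, or in case (i) of Lemma~\ref{lem:hierarchy}, we have for every $R$
\begin{equation}\label{eq:delete}
 -\frac14\sum_{i\in Y}\cD_i(Y)\le\cK\varphi(Y).
\end{equation}
In case (i) we also have $\frac14\sum_{i\in Y}\cD_i(Y)\ge\lambda(p-1)\Ent_{\mu_\tau}(g_Y^p)$.
\end{lemma}

\begin{proof}
Consider a measure that satisfies \eqref{eq:lsi}, a smooth function $g>0$ and $1<p\le3$. Then
\begin{equation}\label{eq:beckner}
 \E g^p-(\E g)^p\le(p-1)\Ent(g^p)\le\frac1{4\lambda}\,p(p-1)\,\E\big[g^{p-2}|\nabla g|^2\big].
\end{equation}
This is a form of Beckner's inequality, cf.\ \cite{latala}. For the first bound, normalize $\E g^p=1$. Jensen's inequality under the weight $g^p$ gives $(\E g)^p\ge\exp(-(p-1)\Ent(g^p))\ge1-(p-1)\Ent(g^p)$. The second bound is \eqref{eq:lsi} for $g^{p/2}$. It also proves the last assertion of the lemma.

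Now let $B$ meet $Y$, and pin the spins in $Y\setminus B$. The conditional mean of $g_Y$ is $g_{Y\setminus B}$. Among the free spins, $g_Y$ depends only on those in $Y\cap B$. Apply \eqref{eq:beckner}, or the Poincar\'e inequality if $p=2$, and average over the pinned spins. This gives
\[
 4\lambda\big(\varphi(Y)-\varphi(Y\setminus B)\big)\le\sum_{i\in Y\cap B}\cD_i(Y).
\]
Multiply by $\omega$, sum over $B$ and use \eqref{eq:boxes}.
\end{proof}

\subsection{A Lyapunov Function}

The growth rate $\Lambda$ may be much larger than $\lambda$. Deletion still dominates if the boxes are large, because growth has finite speed and balls have polynomial volume.

\begin{lemma}[Lyapunov Function]\label{lem:lyapunov}
There are $R,\kappa,c_0,C>0$, depending only on $M,D,K,\alpha$, and a set function $w$ such that for all $Y\subset I$ and $i\in Y$,
\[
 e^{\kappa|Y|}\le w(Y)\le e^{C|Y|},\qquad w(Y\cup V_i)\le e\,w(Y),\qquad(\cG+\cK)w(Y)\le-c_0|Y|\,w(Y).
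\]
\end{lemma}

\begin{proof}
Attach independent exponential variables $E_i$ of rate $\Lambda$ to the sites. Let $T(i,j)$ be the minimum of $E_{i_0}+\dots+E_{i_{\ell-1}}$ over all paths $i=i_0,\dots,i_\ell=j$ with $i_{l+1}\in V_{i_l}$. We set $T(i,i)=0$, and $T(i,j)=\infty$ if there is no path. The sets $\{j:\min_{i\in Y}T(i,j)\le s\}$ form a Markov chain with generator $\cG$ started at $Y$. Define
\[
 \eta_j(Y)=\E\max_{i\in Y}e^{-\lambda T(i,j)},\qquad H(Y)=\sum_{j\in I}\eta_j(Y),
\]
with $\eta_j(\emptyset)=0$. Each $\eta_j$ is monotone and subadditive. If $j\in Y$, then $\eta_j(Y)=1$ and $\cG\eta_j(Y)=0$. If $j\notin Y$, then $\cG\eta_j(Y)=\lambda\eta_j(Y)$, since $\eta_j$ is the Laplace transform of a hitting time. Hence
\begin{equation}\label{eq:growthH}
 H(Y)\ge|Y|,\qquad\cG H(Y)=\lambda\big(H(Y)-|Y|\big).
\end{equation}

A path from $i$ to $j$ has at least $\ell=\lceil\dist(i,j)/K\rceil$ steps. At most $K_1^\ell$ self-avoiding paths of $\ell$ steps start at $i$. Each has passage time at most $b\ell$ with probability at most $(\Lambda b\ell)^\ell/\ell!\le(e\Lambda b)^\ell$. With $b=(e^2\Lambda K_1)^{-1}$ we obtain $\eta_j(\{i\})\le e^{-\lambda b\ell}+e^{-\ell}$. By A2),
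\begin{equation}\label{eq:moment}
 \sum_{j\in I}\eta_j(\{i\})\big(1+\dist(i,j)\big)\le C_1,
\end{equation}
where $C_1$ depends neither on $R$ nor on the volume. Monotonicity, subadditivity and \eqref{eq:boxes} give
\begin{align*}
 \omega\sum_B\big(\eta_j(Y)-\eta_j(Y\setminus B)\big)
 &\ge\omega\sum_{B\ni j}\Big(\eta_j(Y)-\sum_{i\in Y\setminus B}\eta_j(\{i\})\Big)\\
 &\ge\eta_j(Y)-\frac DR\sum_{i\in Y}\eta_j(\{i\})\dist(i,j).
\end{align*}
Fix $R\ge2DC_1$ and sum over $j$. This yields $\cK H(Y)\le-\lambda(H(Y)-|Y|/2)$. Together with \eqref{eq:growthH},
\[
 (\cG+\cK)H(Y)\le-\lambda|Y|/2 .
\]

By \eqref{eq:moment}, $H(Y)\le C_1|Y|$, and each transition of $\cG+\cK$ changes $H$ by at most $C_2=C_1\max\{K_1,KR^D\}$. The transitions that change $Y$ have total rate at most $(\Lambda+\lambda)|Y|$. Put $w=e^{\kappa H}$ with $\kappa C_2\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
 (\cG+\cK)w(Y)\le\big(-\kappa\lambda/2+\kappa^2C_2^2(\Lambda+\lambda)\big)|Y|\,w(Y).
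\]
A sufficiently small $\kappa$ proves all assertions.
\end{proof}

\subsection{Regular Solutions at Complex Coupling}

We can now bound the solution of \eqref{eq:poisson} independently of the volume.

\begin{theorem}[Holomorphic Extension]\label{thm:disc}
Suppose that the system is $\alpha$-mixing at $\tau\in[0,1]$. There are $\theta,C,c>0$, depending only on $M,D,K,\alpha$, such that for every term $f$ and all complex $t$ with $|t-\tau|<\theta$,
\begin{equation}\label{eq:relax}
 \sup_{x,x'\in\Omega}\big|e^{-sL_t}f(x)-e^{-sL_t}f(x')\big|\le Ce^{-cs},\qquad s\ge0 .
\end{equation}
On this disc, the formula
\begin{equation}\label{eq:resolvent}
 u_t^f=\int_0^\infty\Big(e^{-sL_t}f-\int e^{-sL_t}f\dd\mu_0\Big)\dd s
\end{equation}
defines a holomorphic $C(\Omega)$-valued extension of the solution of \eqref{eq:poisson}, and $\|u_t^f\|_\infty\le C$.
\end{theorem}

\begin{proof}
Start both equations in \eqref{eq:fp} from the same smooth positive probability density $\nu_0$. The solutions are smooth and $\nu_s$ stays positive. All bounds below are independent of $\nu_0$. Let $w$ be as in Lemma~\ref{lem:lyapunov}. We use the comparison principle for finite linear systems of ODEs: if a matrix $\mathcal A$ has nonnegative off-diagonal entries, $\partial_sy\le\mathcal Ay$ and $\partial_sz\ge\mathcal Az$, then the inequality $y\le z$ is preserved in time.

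\smallskip
\emph{Step 1: smoothing of the real solution.}
The marginal $\nu_Y$ solves a Fokker--Planck equation on $M^Y$ whose drift has squared norm at most $K_1^2|Y|$. Let $\gamma_s$ solve the heat equation on $M^Y$ with the same initial value. The computation \eqref{eq:identity}, with $p=2$ and reference density $\gamma$, gives
\[
 \partial_s\int(\nu_Y/\gamma)^2\dd\gamma\le K_1^2|Y|\int(\nu_Y/\gamma)^2\dd\gamma .
\]
The heat kernel on $M^Y$ is a product, so $\gamma_1\le C^{|Y|}$. Changing $x_Y$ changes $S$ by at most $2K^2|Y|$, so $(\mu_\tau)_Y\ge e^{-2K^2|Y|}$. Thus the ratio $\rho_Y=\nu_Y/(\mu_\tau)_Y$ satisfies $\int\rho_Y^2\dd\mu_\tau\le e^{C_3|Y|}$ at time $s=1$. For $1<p\le2$, Jensen's inequality gives at this time
\begin{equation}\label{eq:start}
 \int\rho_Y^p\dd\mu_\tau=\int\rho_Y^{p-1}\dd\nu\le e^{C_3(p-1)|Y|}.
\end{equation}

\emph{Step 2: hypercontractivity of the marginals.}
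We let the exponent grow, as in Gross's argument \cite{gross}. Put
\[
 p(s)=1+\min\Big\{1,\frac{\kappa}{3C_3}\Big\}\,e^{\lambda(s-1)},
\]
and define the constant $s_*>1$ by $p(s_*)=3$. For $1\le s\le s_*$ let $\varphi(Y)=\int\rho_Y^{p}\dd\mu_\tau$ and $\chi(Y)=\varphi(Y)^{3/p}$, with $p=p(s)$. Writing $\dot\varphi$ for the time derivative at fixed exponent, we have
\[
 \partial_s\chi=\frac3p\,\varphi^{3/p-1}\Big(\dot\varphi+\frac{p'}p\Ent_{\mu_\tau}(\rho_Y^p)\Big).
\]
Apply case (i) of Lemma~\ref{lem:hierarchy} to the pair $(\mu_\tau,\nu_s)$. Since $p'=\lambda(p-1)$, one half of the dissipation in \eqref{eq:hierarchy} absorbs the entropy term by Lemma~\ref{lem:delete}. We use \eqref{eq:delete} on the other half. Hence
\[
 \partial_s\chi\le\frac3p\,\varphi^{3/p-1}(\cG+\cK)\varphi\le(\cG+\cK)\chi,
\]
where the last inequality is the convexity of $y\mapsto y^{3/p}$. By \eqref{eq:start}, $\chi\le w$ at time $1$. Comparison with $w$ gives
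\begin{equation}\label{eq:L3}
 \int\rho_Y^3\dd\mu_\tau\le w(Y)\qquad\text{at time }s_* .
\end{equation}

\emph{Step 3: the complex solution up to time $s_*$.}
Apply Lemma~\ref{lem:hierarchy} with $p=4$ to the pair $(\nu_s,\sigma_s)$, and discard the dissipation. Initially $\varphi(Y)=1$. For $|t-\tau|<\theta$, the function $e^{a(s)|Y|}$ is a supersolution if
\[
 a'=\Lambda(e^{K_1a}-1)+\Lambda\theta^2e^{K_1a},\qquad a(0)=0 .
\]
The solution $a$ tends to zero uniformly on $[0,s_*]$ as $\theta\to0$. Choose $\theta$ so small that $a\le\kappa$ on this interval and $e\Lambda\theta^2\le c_0/2$. Then
\begin{equation}\label{eq:L4}
 \int|\sigma_Y/\nu_Y|^4\dd\nu\le w(Y),\qquad0\le s\le s_* .
\end{equation}
At time $s_*$, the Cauchy--Schwarz inequality, \eqref{eq:L3} and \eqref{eq:L4} yield
\begin{equation}\label{eq:L2}
 \int\Big|\frac{\sigma_Y}{(\mu_\tau)_Y}\Big|^2\dd\mu_\tau
 =\int\Big|\frac{\sigma_Y}{\nu_Y}\Big|^2\rho_Y\dd\nu
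 \le\Big(\int\Big|\frac{\sigma_Y}{\nu_Y}\Big|^4\dd\nu\Big)^{1/2}\Big(\int\rho_Y^3\dd\mu_\tau\Big)^{1/2}\le w(Y).
\end{equation}

\emph{Step 4: decay.}
Let $\tilde\sigma$ be the complex solution for a second initial density $\tilde\nu_0$. Apply Lemmas~\ref{lem:hierarchy} and~\ref{lem:delete} with $p=2$ to the pair $(\mu_\tau,\sigma-\tilde\sigma)$. We obtain
\[
 \partial_s\varphi(Y)\le(\cG+\cK)\varphi(Y)+\Lambda\theta^2\sum_{i\in Y}\varphi(Y\cup V_i).
\]
Mass is conserved, so $\varphi(\emptyset)=0$. By \eqref{eq:L2}, $\varphi\le4w$ at time $s_*$. By Lemma~\ref{lem:lyapunov} and the choice of $\theta$, the function $4e^{-c_0(s-s_*)/2}w(Y)\mathbf 1_{Y\ne\emptyset}$ is a supersolution. It therefore bounds $\varphi$ for $s\ge s_*$. Since $w(I_f)\le C$,
\[
 \Big|\int f\dd(\sigma_s-\tilde\sigma_s)\Big|\le K\varphi(I_f)^{1/2}\le Ce^{-cs},\qquad s\ge s_* .
\]
For $s\le s_*$ the left side is bounded by a constant, by \eqref{eq:L4}. By duality, $\int f\dd\sigma_s=\int e^{-sL_t}f\dd\nu_0$. Letting $\nu_0$ and $\tilde\nu_0$ converge to point masses proves \eqref{eq:relax}.

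For a fixed system and fixed $s$, the map $t\mapsto e^{-sL_t}f\in C(\Omega)$ is entire. Indeed, its Duhamel series around $e^{s\Delta}$ converges for all $t$, because $\|\nabla e^{s\Delta}\|_{\infty\to\infty}=O(s^{-1/2})$. By \eqref{eq:relax}, the integral \eqref{eq:resolvent} converges uniformly on the disc. It is thus holomorphic and bounded by a constant. For real $t$ it is the usual semigroup representation of the solution of \eqref{eq:poisson}.
\end{proof}

\section{Sampling with Neural ODEs}\label{sec:node}

\subsection{L\"uscher's Series and its Resummation}

Theorem~\ref{thm:disc} always applies at $\tau=0$, so we may expand $u_t^f=\sum_{j\ge0}t^ju^{f,j}$. Comparing coefficients in the weak form of \eqref{eq:poisson} gives L\"uscher's recursion
\begin{equation}\label{eq:recursion}
 -\Delta u^{f,0}=f+\text{const},\qquad-\Delta u^{f,j}=-\nabla S\cdot\nabla u^{f,j-1}+\text{const},\qquad\int u^{f,j}\dd\mu_0=0 .
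\end{equation}
Call two terms adjacent if their sets of sites intersect. A \emph{$j$-cluster at $f$} is the union of the sets $I_{f'}$ over a connected family of at most $j+1$ terms that contains $f$. It has at most $C(j+1)$ sites, all within distance $Kj$ of $I_f$.

\begin{lemma}[Size of the Coefficients]\label{lem:clusters}
The function $u^{f,j}$ is a sum of polynomials of degree at most $K(j+1)$, each depending on the spins of one $j$-cluster at $f$. It has a representation with at most $C^{j+1}$ monomials, which can be computed in $C^{j+1}$ arithmetic operations.
\end{lemma}

\begin{proof}
Consider the polynomials of degree at most $d$ on $(\R^n)^Y$. The operator $\Delta=\sum_{i,a}X_{i,a}^2$ maps this space to itself. It is symmetric for the Gaussian inner product, because the $A_a$ are skew-symmetric. Solving a linear system thus decomposes any such polynomial as $v_0-\Delta v$, with $\Delta v_0=0$ and $v$ in the range of $\Delta$. On $\Omega$, the function $v_0$ is constant and $v$ has mean zero. Hence solving \eqref{eq:recursion} increases neither the degree nor the set of variables of the right side.

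If $v$ depends on $x_Y$, then
\[
 \nabla S\cdot\nabla v=\sum_{f':\,I_{f'}\cap Y\ne\emptyset}\ \sum_{i,a}(X_{i,a}f')(X_{i,a}v).
\]
Each summand adds at most one adjacent term to the cluster and at most $K$ to the degree. The first assertion follows by induction.

The adjacency graph has bounded degree, so there are at most $C^{j+1}$ $j$-clusters at $f$. On each of them, the number of monomials of degree at most $K(j+1)$ in $C(j+1)$ variables is at most $2^{(C+K)(j+1)}$. We store one polynomial per cluster. Each step of the recursion then consists of at most $C^{j+1}$ linear algebra problems of dimension at most $C^{j+1}$.
\end{proof}

The series need not converge at $t=1$, so we change variables. Let $\psi$ be holomorphic on a disc $|z|<\varrho$ with $\varrho>1$. Assume that it has real Taylor coefficients and that $\psi(0)=0$ and $\psi(1)=1$. Let $a_{jl}$ be the coefficient of $z^l$ in $\psi(z)^j$. We define
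\begin{equation}\label{eq:resummed}
 v_l^f(t)=\sum_{j=0}^la_{jl}\,t^ju^{f,j},\qquad U_t^{(k)}=\sum_{f\in\mathcal F}\sum_{l=0}^kv_l^f(t),\qquad\xi^{(k)}_t=-\nabla U_t^{(k)} .
\end{equation}
For $\psi(z)=z$, this is the truncation of L\"uscher's series at order $k$.

\begin{lemma}[Locality and Truncation Error]\label{lem:resum}
Let $0<t_1\le1$. Suppose that every $u^f$ extends holomorphically, with norm at most $C_0$, to a domain containing the points $t\psi(z)$ for $0\le t\le t_1$ and $|z|<\varrho$. Then $U_t^{(\infty)}=u_t$ on $[0,t_1]$. On this interval, for all $k\le\infty$, $j\ge1$ and $b\ge0$,
\begin{align}
 \big\|\partial_t^bX_{i_1,a_1}\cdots X_{i_j,a_j}U_t^{(k)}\big\|_\infty&\le C_{j,b}\,e^{-c\diam\{i_1,\dots,i_j\}},\label{eq:local}\\
 \big\|L_t(U_t^{(k)}-u_t)\big\|_\infty&\le CNe^{-ck}.\label{eq:residual}
\end{align}
The constants depend only on $M,D,K,C_0,\varrho,t_1$ and the indicated indices.
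\end{lemma}

\begin{proof}
The function $v_l^f(t)$ is the $l$-th Taylor coefficient of $z\mapsto u^f_{t\psi(z)}$. Hence $\|v_l^f(t)\|_\infty\le C_0\varrho^{-l}$ and $\sum_lv_l^f(t)=u_t^f$. It is a polynomial of degree at most $l$ in $t$ and at most $K(l+1)$ in $x$. Markov's inequality on $[0,t_1]$ and \eqref{eq:bernstein} give
\[
 \big\|\partial_t^bX_{i_1,a_1}\cdots X_{i_j,a_j}v_l^f(t)\big\|_\infty\le C_{j,b}\,(l+1)^{j+2b}\varrho^{-l}.
\]
In particular, the series may be differentiated termwise. The derivative above vanishes unless $i_1,\dots,i_j$ all lie within distance $Kl$ of $I_f$. This leaves at most $C(l+1)^D$ terms $f$, and none if $K(2l+1)<\diam\{i_1,\dots,i_j\}$. Summing over $f$ and $l$ proves \eqref{eq:local}.

The function $v_l^f$ depends on at most $C(l+1)^D$ spins, so $\|L_tv_l^f(t)\|_\infty\le C(l+1)^{D+2}\varrho^{-l}$. Summing over $l>k$ and over the at most $KN$ terms proves \eqref{eq:residual}.
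\end{proof}

\begin{remark}\label{rem:psi}
Suppose that the bounded extension exists on the $\theta$-neighborhood of $[0,1]$. Then the lemma applies with $t_1=1$ and the logarithmic map of \cite[Sec.~2.2]{barvinok},
\[
 \psi(z)=-\beta\log\big(1-(1-e^{-1/\beta})z\big),\qquad\beta=\frac\theta2,\qquad\varrho=\frac{1-e^{-1-1/\beta}}{1-e^{-1/\beta}} .
\]
For $|z|<\varrho$, the argument of the logarithm has positive real part and modulus between $e^{-1-1/\beta}$ and $2$. Thus $-\beta<\operatorname{Re}\psi<1+\beta$ and $|\operatorname{Im}\psi|<\pi\beta/2$, and $\psi(z)$ lies in the neighborhood. So does $t\psi(z)$, because the neighborhood is convex and contains $0$.
\end{remark}

\subsection{Neural Networks with ReQU Activation}

Let $\mathtt{ReQU}(y)=\max\{y,0\}^2$. The identities $y^2=\mathtt{ReQU}(y)+\mathtt{ReQU}(-y)$ and $4yy'=(y+y')^2-(y-y')^2$ show that four units compute a product exactly.

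\begin{lemma}[Network Size]\label{lem:network}
On $[0,1]\times\Omega$, the field $\xi^{(k)}$ is represented exactly by a $\mathtt{ReQU}$ network with at most $NC^{k+1}$ nonzero weights. The weights can be computed from $S$ and the Taylor coefficients of $\psi$ in $NC^{k+1}$ arithmetic operations. The $i$-th component depends only on spins within distance $K(2k+1)$ of $i$.
\end{lemma}

\begin{proof}
The $i$-th component is $-\sum_a(X_{i,a}U_t^{(k)})A_ax_i$. By Lemma~\ref{lem:clusters}, all components together contain at most $NC^{k+1}$ monomials in $(t,x)$, of degree at most $C(k+1)$. Each monomial is a binary tree of products, padded with factors $1$ to a common depth. The numbers $a_{jl}$ are obtained by multiplying truncated power series. The last assertion follows from the diameter of a $k$-cluster.
\end{proof}

\subsection{Runge--Kutta Integration}

Fix an explicit Runge--Kutta method of order $r\ge1$ with nodes in $[0,1]$. Let $\pi$ be the nearest point projection from a small tubular neighborhood of $M$ onto $M$, applied to every spin. We extend $\xi^{(k)}$ by $\bar\xi_t(x)=\xi_t^{(k)}(\pi x)$. The map $\Psi_{t,h}:\Omega\to\Omega$ performs one Runge--Kutta step of size $h$ for $\bar\xi$ from time $t$ and then applies $\pi$. This is the standard projection method \cite[Sec.~IV.4]{hlw}. For $h=1/m$, the sampler and its law are
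\[
 \Psi=\Psi_{1-h,h}\circ\dots\circ\Psi_{0,h},\qquad q=\Psi_*\mu_0 .
\]
As in \cite{egr}, we show that the discrete map is itself a diffeomorphism and estimate its log-determinant one step at a time. To keep the constants independent of the dimension, we work in the norm $\max_i|x_i|$.

\begin{theorem}[Log-Density of the Discretized Flow]\label{thm:rk}
Assume the hypothesis of Lemma~\ref{lem:resum} with $t_1=1$. There are $h_0,C,c>0$, depending only on the constants there and on the method, such that for $h\le h_0$ the map $\Psi$ is a diffeomorphism and
\[
 \|\log(q/\mu_1)\|_\infty\le CN\,(e^{-ck}+h^r).
\]
\end{theorem}

\begin{proof}
The fields $X_a$ span the tangent spaces of $M$. A partial derivative of a function $v\circ\pi$ is therefore a combination of the functions $(X_av)\circ\pi$ with fixed smooth coefficients. By \eqref{eq:local}, a partial derivative of the $i$-th component of $\bar\xi$, taken in time and in the spins $i_1,\dots,i_j$, is bounded by a constant times $e^{-c\diam\{i,i_1,\dots,i_j\}}$. These bounds are summable over $i_1,\dots,i_j$. So $\bar\xi$ and each of its Fr\'echet derivatives are bounded in the norm $\max_i|x_i|$, uniformly in $N$ and $k$.

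Fix $t$ and $x\in\Omega$. Let $\Theta_h$ denote either $\Psi_{t,h}$ or the exact flow $\Phi_{t,h}$ of $\xi^{(k)}$, where $t+h\le1$. For $h\le h_0$, all stages stay in the tubular neighborhood. The derivatives of $\Theta_h(x)$ in $(h,x)$ up to order $r+2$ are then bounded uniformly in the same norm. This follows from the chain rule for $\Psi_{t,h}$, and from the variational equations and Gr\"onwall's inequality for $\Phi_{t,h}$.

Around each $x_i$, choose an orthonormal frame field from a fixed finite atlas of $M$. Let $J_\Theta(h)$ be the matrix of the differential of $\Theta_h$ at $x$ in these frames. It has $N\dim M$ rows, and $J_\Theta(0)$ is the identity. Its $h$-derivatives up to order $r+1$ are bounded uniformly in the maximal row sum norm. After decreasing $h_0$, we have $\|J_\Theta(h)-\mathrm{id}\|\le1/2$ in this norm. Thus $\Psi_{t,h}$ is a local diffeomorphism of the compact connected manifold $\Omega$, and hence a covering. It is homotopic to the identity, so it is surjective on the fundamental group and has one sheet. This proves that $\Psi$ is a diffeomorphism.

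Now set
\[
 W_\Theta(h)=tS(x)-(t+h)S(\Theta_hx)+\log\det J_\Theta(h).
\]
The derivatives of $\log\det J_\Theta$ are sums of traces of products of $J_\Theta^{-1}$ and derivatives of $J_\Theta$. A trace is at most the number of rows times the row sum norm. Each of the at most $KN$ terms of $S(\Theta_hx)$ has bounded $h$-derivatives. Therefore $|\partial_h^{r+1}W_\Theta|\le CN$.

The method has order $r$, and $\pi\circ\Phi_{t,h}=\Phi_{t,h}$ on $\Omega$. Hence $\Psi_{t,h}$ and $\Phi_{t,h}$ have the same Taylor polynomial of degree $r$ in $h$ at every point of $\Omega$. The same is then true of their differentials, and of $W_\Psi$ and $W_\Phi$. Taylor's theorem, Lemma~\ref{lem:liouville} and \eqref{eq:residual} give
\[
 \big|W_\Psi(h)-\log(Z_{t+h}/Z_t)\big|\le CN\,(h^{r+1}+he^{-ck}).
\]
We sum this bound along the $m$ steps of a discrete trajectory. The terms with $S$ and $Z_t$ telescope, and we obtain
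\begin{equation}\label{eq:logZ}
 \big|-S(\Psi x)+\log\Jac\Psi(x)-\log Z_1\big|\le CN\,(h^r+e^{-ck}).
\end{equation}
Since $q(\Psi x)=1/\Jac\Psi(x)$, the left side equals $|\log(q/\mu_1)|$ at $\Psi x$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Convergence of L\"uscher's Series}

The first result answers the question from \cite{luscher}. It requires no mixing assumption.

\begin{theorem}[Volume-Independent Radius of Convergence]\label{thm:radius}
There are $\theta_0\in(0,1]$ and $C$, depending only on $M,D,K$, such that every system satisfies
\[
 \|u^{f,j}\|_\infty\le C\theta_0^{-j}\qquad\text{for all terms $f$ and all }j\ge0 .
\]
In particular, L\"uscher's series converges for $|t|<\theta_0$ in every volume. For $0\le t\le\theta_0/2$, its sum and its truncations satisfy \eqref{eq:local} and \eqref{eq:residual}.
\end{theorem}

\begin{proof}
Every system is $\alpha$-mixing at $0$ with $\alpha=\alpha(M)$. Apply Theorem~\ref{thm:disc} and Cauchy's estimate. For the last assertion, use Lemma~\ref{lem:resum} with $\psi(z)=z$, $\varrho=2$ and $t_1=\theta_0/2$.
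\end{proof}

\subsection{Characterization of Local Trivializing Flows}

\begin{theorem}[Locality Is Equivalent to Mixing]\label{thm:equiv}
Let $\mathcal S$ be a family of systems with common $M,D,K$ that is closed under pinning. The following statements are equivalent. In each of them, the constants are uniform over $\mathcal S$ and over $t\in[0,1]$.
\begin{itemize}
\item[(a)] The measures $\mu_t$ satisfy the logarithmic Sobolev inequality \eqref{eq:lsi} with some $\alpha>0$.
\item[(b)] For some $\theta>0$, the functions $u^f$ extend holomorphically to the $\theta$-neighborhood of $[0,1]$, with supremum norm at most $C$.
\item[(c)] L\"uscher's flow is exponentially local:
\[
 \|X_{i,a}u_t\|_\infty\le C,\qquad\|X_{j,b}X_{i,a}u_t\|_\infty\le Ce^{-c\dist(i,j)} .
\]
\item[(d)] Each $\mu_t$ is the image of $\mu_0$ under some map that is $C$-Lipschitz for the Riemannian product metric.
\end{itemize}
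\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The family is closed under pinning, so each system is $\alpha$-mixing at every $\tau\in[0,1]$. Apply Theorem~\ref{thm:disc}. The extensions on different discs agree, since all are given by \eqref{eq:resolvent}.

(b)$\Rightarrow$(c). Apply Lemma~\ref{lem:resum} and Remark~\ref{rem:psi} with $k=\infty$.

(c)$\Rightarrow$(d). Let $\xi=-\nabla u_t$, regarded as a map into $(\R^n)^I$. For a tangent vector $y$, we have $|\mathrm d\xi_i(y)|\le C\sum_je^{-c\dist(i,j)}|y_j|$. This kernel has bounded row and column sums, so $\|\mathrm d\xi(y)\|_2\le C\|y\|_2$. By Gr\"onwall's inequality, the flow $\Phi_{0,t}$ is $e^C$-Lipschitz. It transports $\mu_0$ to $\mu_t$ by Lemma~\ref{lem:liouville}.

(d)$\Rightarrow$(a). The product measure $\mu_0$ satisfies \eqref{eq:lsi} with a constant depending only on $M$, and the inequality passes to Lipschitz images.
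\end{proof}

\begin{remark}
For translation invariant interactions, the uniform inequality \eqref{eq:lsi} is equivalent to the Dobrushin--Shlosman mixing condition \cite{sz}. Our proofs do not use this equivalence. An explicit sufficient condition is the Bakry--\'Emery bound $\mathrm{Ric}+t\,\mathrm{Hess}\,S\ge\alpha$, which is inherited by pinnings. It is verified in \cite{shen} for $SU(n)$ and $SO(n)$ lattice gauge theory in an explicit range of couplings.
\end{remark}

\subsection{Samplers of Polynomial Size}

A \emph{symmetry} is a map of $\Omega$ that permutes the sites, acts on each spin by an orthogonal transformation preserving $M$, and leaves $S$ invariant. Lattice translations and gauge transformations of the Wilson action are examples. We count arithmetic operations on real numbers. An evaluation of the single-spin projection $\pi$ or its derivative, and the drawing of one uniform spin, have unit cost.

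\begin{theorem}[Neural ODE Samplers of Polynomial Size]\label{thm:sampler}
Fix $M,D,K,\alpha$ and an explicit Runge--Kutta method of order $r$ with nodes in $[0,1]$. There are a constant $C$ and a deterministic algorithm with the following property. The input is $\varepsilon\in(0,1/2]$ and a system that is $\alpha$-mixing at every $t\in[0,1]$. In at most $(N/\varepsilon)^C$ operations, the algorithm computes a $\mathtt{ReQU}$ network $\xi$ and a number of steps $m\le C(N/\varepsilon)^{1/r}$ such that:
\begin{itemize}
\item[(i)] $\xi$ has at most $(N/\varepsilon)^C$ nonzero weights and is a gradient field on $\Omega$. Its $i$-th component depends only on spins within distance $C\log(N/\varepsilon)$ of $i$.
\item[(ii)] The discretized flow $\Psi$ is a diffeomorphism that commutes with every symmetry.
\item[(iii)] Its law satisfies $e^{-\varepsilon}\mu_1\le q\le e^{\varepsilon}\mu_1$ everywhere on $\Omega$.
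\item[(iv)] A sample from $q$ and the value of $q$ at this sample are obtained in at most $(N/\varepsilon)^C$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:disc} and Remark~\ref{rem:psi}, Theorem~\ref{thm:rk} applies. With its constants, enlarged so that $C\ge1$, choose
\[
 k=\Big\lceil\frac1c\log\frac{2CN}\varepsilon\Big\rceil,\qquad
 m=\Big\lceil\max\Big\{\frac1{h_0},\Big(\frac{2CN}\varepsilon\Big)^{1/r}\Big\}\Big\rceil,
\]
and let $\xi=\xi^{(k)}$. Then $\Psi$ is a diffeomorphism and (iii) holds. Lemma~\ref{lem:network} gives (i) and the cost of the construction.

A symmetry is a linear isometry that preserves $S$. By uniqueness in \eqref{eq:recursion}, it preserves each sum $\sum_fu^{f,j}$, and hence $U_t^{(k)}$. It therefore commutes with $\xi$. It also commutes with $\pi$, and thus with every Runge--Kutta step. This proves (ii).

For (iv), draw $x\sim\mu_0$ and compute $\Psi x$ together with the differential of $\Psi$, using the chain rule through the network. Then $q(\Psi x)=1/\Jac\Psi(x)$ is obtained from a determinant of size $O(N)$.
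\end{proof}

\begin{corollary}[Sampling and Partition Function]
In the setting of Theorem~\ref{thm:sampler}, both Kullback--Leibler divergences between $q$ and $\mu_1$ are at most $\varepsilon$. The relative effective sample size $(\int(\mu_1/q)^2\dd q)^{-1}$ is at least $e^{-\varepsilon}$. From any initial configuration, the independence Metropolis chain with proposal $q$ is within total variation distance $\varepsilon^j$ of $\mu_1$ after $j$ steps. Any single trajectory of the sampler determines $\log Z_1$ up to an error $\varepsilon$.
\end{corollary}

\begin{proof}
The first two assertions follow from (iii). Accepted moves of the chain from $x$ to $y$ have density
\[
 \min\Big\{q(y),\ \mu_1(y)\frac{q(x)}{\mu_1(x)}\Big\}\ge e^{-\varepsilon}\mu_1(y).
\]
Doeblin's argument gives the bound $(1-e^{-\varepsilon})^j\le\varepsilon^j$, as in \cite{mengersen}. The last assertion is \eqref{eq:logZ}.
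\end{proof}

These results concern growing volume at fixed coupling. The exponent $C$ deteriorates as $\alpha\to0$, so they make no claim about a continuum limit at a critical point. Local Markov dynamics also relax quickly under our hypothesis; what the flow adds is an explicit likelihood with uniformly bounded importance weights. When the hypothesis fails, Theorem~\ref{thm:equiv} rules out transport maps onto the measures $\mu_t$ whose Lipschitz constants are uniform over $t$, volumes and boundary conditions. It does not rule out flows of polynomial size whose Lipschitz constants grow with $N$.

\end{document}
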